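\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\Homeo}{\mathrm{Homeo}}
\newcommand{\Cd}{C^{\Diff}}
\newcommand{\fin}{\hfill$\circ$}

\title{\textbf{\Large Twisting your eyes \textit{continuously}---always for vector fields, not always for flows}}
\author{Claude}
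\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jongeneel deformed the semiflows of globally asymptotically stable (GAS) vector fields on $\R^n$ into that of $\dot x=-x$, through GAS semiflows. We ask whether such a deformation can be chosen continuously in the system. For the vector fields he considers it can, in every dimension. For flows that are only assumed to be topologically conjugate to $\dot x=-x$, and $n\geq 6$, it can on families with at most $n+1$ parameters. For $n\geq 10$ this is sharp: some $(n+2)$-sphere of such flows cannot be contracted, even through arbitrary GAS semiflows. The obstruction comes from Waldhausen's algebraic $K$-theory of spaces.
\end{abstract}

\section{Introduction}
Conley asked how far his index goes in deciding whether two dynamical systems are related by continuation~\cite[p.~83]{Con}. For a GAS equilibrium of a vector field on $\R^n$ much is known. Gr\"une, Sontag and Wirth made such a system exponentially stable by a change of coordinates, which they called twisting your eyes~\cite{GSW}. Jongeneel showed that the twist can be carried out gradually, so that the semiflow is joined to that of $\dot x=-x$ by a path of GAS semiflows~\cite{Jon}. The restrictions on $n$ in these results are removed by work of Kvalheim and Sontag~\cite{KSo}.

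The path in~\cite{Jon} is built for one system at a time. It depends on a Lyapunov function, on a homeomorphism from a level set to a sphere, and on an isotopy supplied by the stable homeomorphism theorem. Since systems usually come with parameters, we study the following.

\medskip
\noindent\textbf{Question:} ``\textit{Can the stability preserving homotopy be chosen to depend continuously on the system?}''
\medskip

The answer depends on whether the systems are given by vector fields or by flows.
\begin{enumerate}[(a)]
\item For the vector fields of~\cite{Jon}, and every $n$, one continuous rule provides a homotopy for all systems at once (Theorem~\ref{thm:fields}).
\item For flows that are individually conjugate to $\dot x=-x$, and $n\geq 6$, there is a continuous choice on every parameter complex of dimension at most $n+1$. In fact, we identify all homotopy groups of the space of these flows with those of a concordance group (Theorem~\ref{thm:flows}).
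\item For $n\geq 10$, there is a family of such flows, parametrized by $\Sp^{n+2}$, for which no continuous choice exists, even if the homotopies may pass through \textit{all} GAS semiflows (Theorem~\ref{thm:semi} and Corollary~\ref{cor:main}).
\end{enumerate}
Our main result is (c). For large odd $n$ we also find a family, parametrized by $\Sp^{n+4}$, that is linearized by a continuous family of coordinate changes and still cannot be contracted (Corollary~\ref{cor:odd}). Thus, with parameters, the ``\textit{if}'' of~\cite{GSW} does not imply the ``\textit{while}'' of~\cite{Jon}.

The difficulty in (c) is that trajectories of a semiflow may merge, and that level sets of its Lyapunov functions need not be manifolds. We get around this by using \textit{sublevel} sets. These are retracts of $\R^n$, continuously in the semiflow, and so they form a fibre bundle after multiplication with the Hilbert cube.

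\subsection{Related work}
Homotopies for systems with convex Lyapunov functions appear in~\cite{JS}. The closest work on families is by Kvalheim~\cite{Kva}. He proves that the space of smooth GAS vector fields is weakly contractible for $n\leq3$. For $n\neq4,5$ he proves that it is simply connected and weakly equivalent to the space of smooth $n$-discs in $\R^n$. One of his applications is a parametric Hartman--Grobman theorem. Those homotopies run through vector fields. We allow semiflows, as in~\cite{Jon}, and this changes the answer, see Remark~\ref{rem:shift}. We know of no earlier work on the higher homotopy groups of the space of GAS semiflows.

The topology we use is classical. That concordances measure the gap between homeomorphisms of $\Sp^{n-1}$ and of $\R^n$ goes back to Browder~\cite{Bro} and Kuiper and Lashof~\cite{KL}. Obtaining invariants of fibrations from Hilbert cube manifold bundles is an idea of Chapman and Ferry~\cite{CF77}, following Hatcher's higher simple homotopy theory, see~\cite{Hat78}. Our contribution is to show that arbitrary GAS semiflows carry such an invariant, and to evaluate it on the following flows.

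\begin{example}[A twisted shell]\label{ex:shell}
Let $c$ be a homeomorphism of the shell $A:=\{x\in\R^n:1\leq|x|\leq2\}$ that is the identity on the inner sphere. Extend $c$ by the identity on the unit ball and by $c(r\theta):=\tfrac r2c(2\theta)$ for $r\geq2$, $|\theta|=1$. Put $c_\lambda(x):=\lambda c(x/\lambda)$. This extends continuously to $\lambda\in[0,\infty]$, with $c_\infty=\id$ and $c_0(r\theta)=\tfrac r2c(2\theta)$. The flows
\begin{equation}\label{eq:shell}
\varphi^t_{c,\lambda}(x):=c_\lambda\big(e^{-t}c_\lambda^{-1}(x)\big)
\end{equation}
follow $\dot x=-x$ outside the shell $\lambda A$ and satisfy $|\varphi_{c,\lambda}^t(x)|\leq4e^{-t}|x|$. We can untwist $\varphi_{c,1}$ by sending the shell to the origin, or by sending it to infinity. Together, these two homotopies form a loop $\Lambda(c):\lambda\mapsto\varphi_{c,\lambda}$, based at the flow of $\dot x=-x$.\fin
\end{example}

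\paragraph{Notation} Throughout, $d:=n-1$, $I:=[0,1]$, $D^m$ is the closed unit ball in $\R^m$, and $Q:=I^{\mathbb N}$ is the Hilbert cube. Spaces of continuous maps carry the compact-open topology, and a \textit{family} is a continuous map into such a space. We write $\Top(m):=\Homeo(\R^m)$ and $G:=\{g\in\Top(n):g(0)=0\}$. These are topological groups~\cite{Are}. ANR stands for absolute neighbourhood retract.

\subsection{Dynamical systems}
A \textit{semiflow} is a continuous map $\varphi:\R_{\geq0}\times\R^n\to\R^n$ with $\varphi^0=\id$ and $\varphi^{s+t}=\varphi^s\circ\varphi^t$. It is a \textit{flow} when each $\varphi^t$ is a homeomorphism. It is GAS when $0$ is a Lyapunov stable equilibrium that attracts every point. We use three spaces.
\begin{itemize}
\item $\cS_n$ is the space of all GAS semiflows on $\R^n$. Its base point is the canonical flow $\eta^t(x):=e^{-t}x$.
\item $\cL_n:=\{g\eta g^{-1}:g\in G\}$ is the subspace of \textit{linearizable} flows. For a family in $\cL_n$ we do not assume that $g$ can be chosen continuously.
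\item $\cV_n$ is the space of locally Lipschitz vector fields $X$ on $\R^n\setminus\{0\}$ that have a smooth Lyapunov function. By this we mean a proper $V\in C^\infty(\R^n;\R_{\geq0})$ with $V^{-1}(0)=\{0\}$ and $\langle\nabla V,X\rangle<0$ away from $0$.
\end{itemize}
By the converse theorem of~\cite{CLS}, $\cV_n$ contains all strongly GAS vector fields on $\R^n$ considered in~\cite{Jon}, including those that are discontinuous at $0$. The solutions of $X\in\cV_n$, stopped if they reach $0$, form a semiflow $\varphi(\cdot;X)\in\cS_n$. It depends continuously on $X$. Indeed, the usual continuous dependence applies until a trajectory enters $\{V<\delta\}$, and $\{V\leq\delta\}$ is forward invariant for all fields near $X$.

\subsection{Stability}
We need a parametrized form of a standard converse Lyapunov construction, \textit{cf.}~\cite[Ch.~V]{BS}. For $\varphi\in\cS_n$, put
\begin{equation}\label{eq:V}
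M_\varphi(x):=\sup_{t\geq0}|\varphi^t(x)|,\qquad
V_\varphi(x):=\frac1{30}\Big(M_\varphi(x)+\int_0^\infty e^{-t}M_\varphi(\varphi^t(x))\,\mathrm dt\Big).
\end{equation}
The factor $1/30$ is only there for convenience in Section~\ref{sec:semi}.

\begin{lemma}[A Lyapunov function for all semiflows]\label{lem:V}
\leavevmode
\begin{enumerate}[(i)]
\item Given $\varphi\in\cS_n$ and $R,r>0$, there is a $T>0$ such that $|\psi^t(x)|<r$ for all $\psi$ near $\varphi$, all $|x|\leq R$ and all $t\geq T$.
\item The map $(\varphi,x)\mapsto V_\varphi(x)$ is continuous and $|x|/30\leq V_\varphi(x)\leq M_\varphi(x)/15$. Moreover, $V_\varphi(\varphi^s(x))<V_\varphi(x)$ for $s>0$ and $x\neq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By stability, there is a $\delta\in(0,R)$ with $|\varphi^t(x)|<r$ for $|x|\leq\delta$, $t\geq0$. By stability, attraction and compactness, there is a $T>0$ with $|\varphi^T(x)|<\delta$ for $|x|\leq R$. The second property, and the first one for $t\leq T$, hold for all $\psi$ near $\varphi$. Now iterate $\psi^T$.

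(ii) By (i), $M$ is jointly continuous. It does not increase along trajectories, which gives the bounds and the continuity of $V$. If $V_\varphi(\varphi^s(x))=V_\varphi(x)$, then $t\mapsto M_\varphi(\varphi^t(x))$ is $s$-periodic. As it tends to $0$, we get $x=0$.
\end{proof}

We also use the familiar passage from cross-sections to coordinates, as in~\cite{GSW,KSo}. Let $\varphi_p$ be a family of GAS flows. Let $h_p:\Sp^d\to\R^n\setminus\{0\}$ be a family of embeddings such that each nonzero orbit of $\varphi_p$ meets the image of $h_p$ exactly once. Define
\begin{equation}\label{eq:g}
g_p(e^{-t}\theta):=\varphi_p^t(h_p(\theta))\quad(t\in\R,\ \theta\in\Sp^d),\qquad g_p(0):=0.
\end{equation}
Each $g_p$ is bijective, and $(p,x)\mapsto g_p(x)$ is continuous, at $x=0$ by Lemma~\ref{lem:V}(i). By invariance of domain, $g_p$ is a family in $G$. It satisfies $\varphi_p=g_p\eta g_p^{-1}$.

\section{Further comments on related work}\label{sec:tools}
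This section states the results from topology used in Sections~\ref{sec:flows} and~\ref{sec:semi}.

For a compact manifold $M$, the \textit{concordance group} $C(M)$ consists of the homeomorphisms of $M\times I$ that fix $M\times\{0\}\cup\partial M\times I$ pointwise. Its smooth version is $\Cd(M)$. The maps $c$ of Example~\ref{ex:shell} form $C(\Sp^d)$. The group $C(D^m)$ is contractible by the Alexander trick. Multiplying with an interval and bending corners gives \textit{stabilization} maps $\sigma:C(M)\to C(M\times I)$, and likewise for $\Cd$. We write
\[
\pi_j\cC:=\operatorname*{colim}_N\,\pi_j\Cd(D^d\times I^N),\qquad\sigma^\infty:\pi_j\Cd(D^d)\to\pi_j\cC.
\]
The group $\pi_j\cC$ is independent of $d$. It is isomorphic to $\pi_{j+2}\mathrm{Wh}^{\Diff}(*)$, a direct summand of Waldhausen's $K$-group $\pi_{j+2}A(*)$~\cite{WJR}.

\begin{theorem}[Stable concordances]\label{thm:stable}
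\leavevmode
\begin{enumerate}[(i)]
\item The map $\sigma^\infty$ is onto if $d\geq\max\{2j+7,3j+4\}$~\cite{Igu}.
\item We have $\pi_1\cC\cong\mathbb Z/2$~\cite{BW,Rog}, and $\pi_{4i-1}\cC\otimes\mathbb Q\cong\mathbb Q$ for $i\geq1$~\cite{Wal,FH}.
\end{enumerate}
\end{theorem}

Let $F_m$ be the homotopy fibre of $\Top(m)/O(m)\to\Top(m+1)/O(m+1)$. For a compact smooth $m$-manifold $M$, the frame bundle has an associated bundle with fibre $F_m$. Let $\Gamma(M)$ be the space of its sections that equal the base point over $\partial M$.

\begin{theorem}[Smoothing theory]\label{thm:smooth}
Let $m\geq5$.
\begin{enumerate}[(i)]
\item The space $F_m$ is $(m+1)$-connected~\cite[Essay~V, \S5]{KS}.
\item There is a homotopy fibre sequence $\Cd(M)\to C(M)\to\Gamma(M)$, natural for inclusions of codimension zero. Stabilization maps the sequence for $M$ to that for $M\times I$. On sections it is induced by an $O(m)$-equivariant map $F_m\to\Omega F_{m+1}$. See~\cite[pp.~453--458]{BL77} and~\cite[\S4]{GKK}.
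\item The inclusion $\Cd(D^m)\to\Cd(\Sp^m)$ is a weak equivalence.
\end{enumerate}
\end{theorem}
Part (iii) is elementary, \textit{cf.}~\cite[Appendix]{Hat83}. The two groups are the pointwise stabilizers, in $\Diff(D^{m+1})$, of a half-disc at the boundary and of an interior disc inside it. The two corresponding spaces of embeddings are both equivalent to their $O(m+1)$-orbits.

Next, let $C_Q$ be the group of homeomorphisms of $A\times Q$ that fix $\Sp^d\times Q$ pointwise. A fibre-preserving embedding $I^m\times K\to I^m\times Y$ of compact metric spaces is a \textit{sliced $Z$-embedding} if there are fibre-preserving self-maps of $I^m\times Y$, arbitrarily close to the identity, that miss its image.

\begin{theorem}[Fibrations and bundles]\label{thm:bundle}
Let $E\to I^m$ be a Hurewicz fibration whose total space and fibres are compact metric ANRs.
\begin{enumerate}[(i)]
\item If the fibres are closed manifolds of a fixed dimension at least $5$, then $E\to I^m$ is a trivial bundle~\cite{CF79}.
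\item In any case, $E\times Q\to I^m$ is a trivial bundle~\cite{CF77}.
\item If $Y$ is a compact $Q$-manifold and $\iota,\iota':I^m\times K\to I^m\times Y$ are fibrewise homotopic sliced $Z$-embeddings, then $\iota'=h\iota$ for a fibre-preserving homeomorphism $h$ of $I^m\times Y$~\cite{CW,Fer}.
\item There is an isomorphism $\operatorname{colim}_N\pi_iC(\Sp^d\times I^N)\cong\pi_iC_Q$, which on the term $N=0$ is induced by $c\mapsto c\times\id_Q$~\cite{Cha}. See also~\cite{Hat78}, and~\cite{BL74} for the comparison of PL and topological concordances.
\end{enumerate}
\end{theorem}

\begin{theorem}[Isotopy extension~\cite{EK,Sie}]\label{thm:iso}
Let $f_p$, $p\in I^m$, be a family in $\Top(n)$. Let $K$ be compact and let $U$ be an open set containing every $f_p(K)$. Suppose that $f_p=\id$ near $K$ for all $p$ in a retract $J$ of $I^m$. Then there is a family $a_p$ in $\Top(n)$, supported in $U$, with $a_p=f_p$ on $K$ for all $p$ and $a_p=\id$ for $p\in J$.
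\end{theorem}

The following consequence is presumably familiar to specialists. We include the derivation because the degrees involved exceed $d$, so that the stability theorem cannot be applied to $\Sp^d$ directly.

\begin{lemma}[Concordances of spheres]\label{lem:sphere}
Let $d\geq5$. Then $C(\Sp^d)$ is $(d+1)$-connected. For $j\geq0$ and $i=d+1+j$, there are an isomorphism $\alpha:\pi_iC(\Sp^d)\to\pi_j\Cd(D^d)$ and a homomorphism $\beta:\pi_iC_Q\to\pi_j\cC$ such that
\[
\beta[c\times\id_Q]=\sigma^\infty\alpha[c]\quad\text{for all }[c]\in\pi_iC(\Sp^d).
\]
\end{lemma}
\begin{proof}
As $C(D^d\times I^N)$ is contractible, Theorem~\ref{thm:smooth}(ii) gives isomorphisms
\begin{equation}\label{eq:morlet}
\pi_{i+N}F_{d+N}=\pi_{j+1}\Gamma(D^d\times I^N)\cong\pi_j\Cd(D^d\times I^N)
\end{equation}
that commute with stabilization. By Theorem~\ref{thm:smooth}(i) and (iii), $\Gamma(D^d)$ and $\Gamma(\Sp^d)$ are simply connected and $\Cd(\Sp^d)$ is connected. Hence $C(\Sp^d)$ is connected.

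By naturality and Theorem~\ref{thm:smooth}(iii), the composite
\[
\pi_l\Gamma(D^d)\to\pi_l\Gamma(\Sp^d)\to\pi_{l-1}\Cd(\Sp^d)
\]
is an isomorphism for every $l\geq1$. So the long exact sequence for $\Sp^d$ splits, and $\pi_l\Gamma(\Sp^d)=\pi_l\Gamma(D^d)\oplus\pi_lC(\Sp^d)$. Evaluation at a point $\theta\in\Sp^d\setminus D^d$ gives a homotopy fibre sequence $\Gamma(D^d)\to\Gamma(\Sp^d)\to F_d$, whose first map is injective on homotopy groups. Therefore evaluation induces $\pi_lC(\Sp^d)\cong\pi_lF_d$. This proves the connectivity claim and, with~\eqref{eq:morlet}, defines $\alpha$.

For each $N$, restricting sections to $\{\theta\}\times I^N$ gives a homomorphism $\pi_iC(\Sp^d\times I^N)\to\pi_{i+N}F_{d+N}$. These commute with stabilization. Compose with~\eqref{eq:morlet}, pass to the colimit and use Theorem~\ref{thm:bundle}(iv) to obtain $\beta$.
\end{proof}

\section{Stability preserving homotopies for vector fields}
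We start with the positive answer. Call $X\in\cV_n$ \textit{complete} if its solutions in $\R^n\setminus\{0\}$ exist for all $t\in\R$.

\begin{theorem}[One homotopy for all vector fields]\label{thm:fields}
For every $n\geq1$ there is a continuous map $H:I\times\cV_n\to\cS_n$ with $H(0,X)=\varphi(\cdot;X)$ and $H(1,X)=\eta$. Moreover, on the subspace of complete fields there is a continuous map $X\mapsto g_X\in G$ with $\varphi(\cdot;X)=g_X\eta g_X^{-1}$.
\end{theorem}
\begin{proof}
We reduce to complete fields in Step (i) and select smooth cross-sections in Step (ii). In Step (iii) we parametrize these by homeomorphisms that are smooth on a hemisphere, as in the proof of Reeb's sphere theorem. The resulting coordinates are differentiable at one point, and in Step (iv) we zoom in on that point.

(i) The fields $X(x)/(1+s|X(x)|/|x|)$, $s\in I$, have the same Lyapunov functions as $X$. For $s=1$ their norm is at most $|x|$, so they are complete. It thus suffices to work over the space $P\subset\cV_n$ of complete fields. This space is metrizable, hence paracompact. For $X\in P$, every nonzero orbit tends to infinity in backward time, since a Lyapunov function changes at a rate bounded away from zero on compact subsets of $\R^n\setminus\{0\}$.

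(ii) Cover $P$ by open sets $U_i$, each with a Lyapunov function $V_i$ of one of its members, such that $\langle\nabla V_i,X\rangle<0$ on $\{1\leq V_i\leq2\}$ for all $X\in U_i$. Let $(\mu_i)$ be a subordinate locally finite partition of unity. Let $\chi$ be a smooth nondecreasing function with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Then
\[
f_X:=\sum\nolimits_i\mu_i(X)\,\chi\circ V_i
\]
satisfies $\langle\nabla f_X,X\rangle\leq0$. Locally uniformly in $X$, it equals $0$ near the origin and $1$ near infinity. So, locally in $X$, the sets $K_X:=\{\tfrac14\leq f_X\leq\tfrac12\}$ lie in one compact subset of $\R^n\setminus\{0\}$. We can therefore choose a second system $(U'_l,V'_l,\mu'_l)$ such that $\langle\nabla V'_l,X\rangle<0$ on $K_X$ for all $X\in U'_l$. Put
\[
u_X:=f_X+\frac14\sum\nolimits_l\mu'_l(X)\frac{V'_l}{1+V'_l},\qquad\Sigma_X:=u_X^{-1}(\tfrac12)\subseteq K_X.
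\]
On $\Sigma_X$ we have $\langle\nabla u_X,X\rangle<0$. Each nonzero orbit passes from $\{u_X\geq1\}$ to $\{u_X\leq\tfrac14\}$, so it meets $\Sigma_X$ exactly once. Thus $\Sigma_X$ is a closed smooth hypersurface with $\R\times\Sigma_X$ homeomorphic to $\R^n\setminus\{0\}$. By the topological Poincar\'e conjecture (Smale, Freedman, Perelman), it is homeomorphic to $\Sp^d$. The map $X\mapsto u_X$ is continuous in the $C^\infty$ topology, so nearby $\Sigma_X$ are normal graphs over one another. Hence the $\Sigma_X$ form a bundle of smooth manifolds $\Sigma\to P$.

(iii) Let $n\geq2$. The domain $\{u_X\leq\tfrac12\}$ is compact, and the flow contracts it to $0$. By Hopf's theorem the Gauss map $\nu_X:\Sigma_X\to\Sp^d$ has degree one, so it is a homotopy equivalence. In a local trivialization, nearby Gauss maps are joined by short geodesics. Thus $\nu:\Sigma\to P\times\Sp^d$ is a fibre homotopy equivalence locally over $P$, and hence globally~\cite[Thm.~3.3]{Dol}. In particular, there is a section $X\mapsto z_X\in\Sigma_X$ such that $X\mapsto\nu_X(z_X)$ is null-homotopic. The vector bundle with fibres $T_{z_X}\Sigma_X$ is the pullback of $T\Sp^d$ along this map, so it is trivial.

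Fix a closed hemisphere $D_+\subset\Sp^d$ with centre $\theta_0$. A frame of this vector bundle and the exponential maps of the $\Sigma_X$, on balls of small continuous radius, give smooth embeddings $e_X:D_+\to\Sigma_X$. They depend continuously on $X$ in the $C^\infty$ topology.

By the generalized Schoenflies theorem~\cite{Brw}, the closure of $\Sigma_X\setminus e_X(D_+)$ is a topological disc. Hence $e_X$ extends to a homeomorphism $\Sp^d\to\Sigma_X$. By local triviality of the restriction map for smooth embeddings~\cite{Pal}, the spaces of such extensions form a locally trivial bundle over $P$. Its fibre is the group of homeomorphisms of $D^d$ that fix the boundary pointwise, which is contractible by the Alexander trick. So the bundle has a section $X\mapsto h_X$~\cite[\S2]{Dol}.

For $n=1$, let $h_X:\Sp^0\to\Sigma_X$ be the order-preserving bijection, and set $\theta_0:=1$ and $e_X:=h_X$.

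(iv) Define $g_X$ by~\eqref{eq:g}. This proves the second claim. For $\theta$ near $\theta_0$,
\begin{equation}\label{eq:diff}
g_X(e^{-t}\theta)=e_X(\theta)+\int_0^tX\big(\varphi^s(e_X(\theta);X)\big)\,\mathrm ds.
\end{equation}
So $g_X$ is differentiable at $\theta_0$. Its derivative $L_X$ equals $\mathrm De_X(\theta_0)$ on $T_{\theta_0}\Sp^d$ and sends $\theta_0$ to $-X(e_X(\theta_0))$. It is invertible because $X$ is transverse to $\Sigma_X$. Now deform $g_X$ within $G$, first along
\[
x\mapsto g_X(x+s\theta_0)-g_X(s\theta_0),\quad s\text{ from }0\text{ to }1,
\]
and then along
\[
x\mapsto\big(g_X(\theta_0+\lambda x)-g_X(\theta_0)\big)/\lambda,\quad\lambda\text{ from }1\text{ to }0,
\]
with value $L_X$ at $\lambda=0$. By~\eqref{eq:diff}, this is jointly continuous in $(\lambda,X,x)$, also at $\lambda=0$. Conjugating $\eta$ by this path gives a homotopy from $\varphi(\cdot;X)$ to $L_X\eta L_X^{-1}=\eta$ that is continuous in $X$.
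\end{proof}

\section{Linearizable flows}\label{sec:flows}
Steps (iii) and (iv) above used a tangent plane. Without one, the conclusion survives for a limited number of parameters.

\begin{theorem}[The space of linearizable flows]\label{thm:flows}
Let $n\geq6$. The map $\Lambda:C(\Sp^{n-1})\to\Omega\cL_n$ of Example~\ref{ex:shell} is a weak equivalence. The space $\cL_n$ is $(n+1)$-connected, and
\[
\pi_{n+1+j}\cL_n\cong\pi_j\Cd(D^{n-1})\quad\text{for all }j\geq0.
\]
In particular, every family in $\cL_n$ parametrized by a CW complex of dimension at most $n+1$ is homotopic in $\cL_n$ to the constant family $\eta$.
\end{theorem}
\begin{proof}
We first show that linearizing coordinates can be chosen continuously over cubes. The rest is a version of the argument of~\cite{KL} that keeps track of $\Lambda$.

(i) Let $\varphi_p$, $p\in I^m$, be a family in $\cL_n$ and put $E:=\{(p,x):V_{\varphi_p}(x)=1\}$. By Lemma~\ref{lem:V}, $E$ is compact, and every nonzero orbit meets it exactly once. The meeting time is continuous in $(p,x)$, as $V_{\varphi_p}$ is strictly monotone along orbits. So $E$ is a fibrewise retract of $I^m\times(\R^n\setminus\{0\})$. Hence $E$ is an ANR and $E\to I^m$ is a Hurewicz fibration. In linearizing coordinates, each fibre is a compact set that meets every open ray once, so it is homeomorphic to $\Sp^d$. By Theorem~\ref{thm:bundle}(i), $E$ is a trivial bundle, and~\eqref{eq:g} lifts the family to $G$.

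Two lifts differ by right multiplication with a family in
\[
Z:=\{g\in G:g(\lambda x)=\lambda g(x)\text{ for all }\lambda>0\text{ and all }x\}.
\]
Since such a family extends from a face to the cube, a lift can be prescribed on a face. Thus $G\to\cL_n$, $g\mapsto g\eta g^{-1}$, is a Serre fibration with fibre $Z$, and $\pi_k\cL_n\cong\pi_k(G,Z)$ for $k\geq1$. The group $G$ has two path components~\cite{Kir} and both meet $Z$, so $\cL_n$ is path-connected.

(ii) The subgroup $Z_1\cong\Homeo(\Sp^d)$ of norm-preserving elements is a deformation retract of $Z$, via $g(x)(|x|/|g(x)|)^s$, $s\in I$. Let $G'\subset G$ consist of the maps that agree on $\{|x|\geq2\}$ with an element of $Z_1$. For $0<\delta\leq1$, let $G_\delta\subset G$ consist of the maps that fix $\delta D^n$ pointwise, and put $C_\delta:=G_\delta\cap G'$. Then $C_1=C(\Sp^d)$.

Consider the rescalings $g_\lambda(x)=\lambda g(x/\lambda)$. For $\lambda\in[0,1]$ they deform $G'$ onto $Z_1$. For $\lambda\in[1,\infty]$ they contract $G_1$. We obtain maps
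\[
\pi_{k-1}C_1\cong\pi_k(G_1,C_1)\longrightarrow\pi_k(G,G')\cong\pi_k(G,Z)\cong\pi_k\cL_n.
\]
By construction, the composite is induced by $\Lambda$, up to the direction of loops.

(iii) We show that the middle arrow is bijective. Let $f:(I^k,\partial I^k,J)\to(G,G',\id)$ represent a class, where $J$ is the union of all faces but one. Choose $\delta<1$ with $f_p^{-1}(\delta D^n)\subset\{|x|<2\}$ for all $p$. Theorem~\ref{thm:iso} gives a family $a_p\in G'$ with $a_p=f_p^{-1}$ on $\delta D^n$, and $a_p=\id$ for $p\in J$. As $I^k$ deformation retracts to $J$, the family $f_pa_p$ represents the same class as $f$. It takes values in $(G_\delta,C_\delta)$.

The same correction applies to a homotopy in $(G,G')$ between two maps into $(G_1,C_1)$, with $I^k\times\partial I\cup J\times I$ in the role of $J$. It yields a homotopy in some $(G_\delta,C_\delta)$.

It remains to see that $(G_1,C_1)\to(G_\delta,C_\delta)$ is a homotopy equivalence of pairs. For this, conjugate by a radial isotopy that moves no point inward, fixes $\{|x|\geq2\}$ and expands $\delta D^n$ to $D^n$. This preserves both pairs and deforms the larger into the smaller.

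So $\Lambda$ is a weak equivalence, and Lemma~\ref{lem:sphere} gives the remaining claims.
\end{proof}

\begin{remark}[A shift by $n$ degrees]\label{rem:shift}
For $n\geq6$, Kvalheim's space of smooth GAS vector fields, with the $C^\infty$ topology, is weakly equivalent to $\mathrm{Emb}(D^n,\R^n)/\Diff(D^n)$~\cite[Thm.~4]{Kva}. The homotopy fibre of $\Diff(D^n)\to\mathrm{Emb}(D^n,\R^n)\simeq O(n)$ is $\Cd(\Sp^{n-1})$. So for $k\geq1$, the $k$-th homotopy group of his space is $\pi_{k-1}\Cd(D^{n-1})\cong\pi_{n+k}\cL_n$. By Theorem~\ref{thm:fields}, all its classes die in $\cS_n$. Yet the same groups reappear among flows, exactly $n$ degrees higher.\fin
\end{remark}

\section{An obstruction for semiflows}\label{sec:semi}
Passing from vector fields to semiflows removed every obstruction. One might expect the same when passing from $\cL_n$ to $\cS_n$, but this is not the case.

\begin{theorem}[Stable concordances survive among semiflows]\label{thm:semi}
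Let $n\geq6$ and $j\geq0$. There is a homomorphism
\[
\tau:\pi_{n+1+j}(\cS_n,\eta)\to\pi_j\cC
\]
whose composite with $\pi_j\Cd(D^{n-1})\cong\pi_{n+1+j}\cL_n\to\pi_{n+1+j}\cS_n$ is $\pm\sigma^\infty$. In particular, $\tau$ is onto if $n\geq\max\{2j+8,3j+5\}$.
\end{theorem}
\begin{proof}
In Step (i) we attach a compact ANR to every semiflow. In Step (ii) we turn these into a Serre fibration over $\cS_n$, whose connecting homomorphism defines $\tau$. In Step (iii) we evaluate $\tau$ on twisted shells.

(i) For $\varphi\in\cS_n$, let $r(\varphi)>0$ be the unique solution of $r/15+\max_{|x|\leq r}V_\varphi(x)=1$. The left side is jointly continuous and strictly increasing in $r$, so $r(\varphi)$ is continuous. Put $\varepsilon(\varphi):=\min\{1,r(\varphi)/3\}$. Then
\begin{equation}\label{eq:eps}
V_\varphi<1\quad\text{on }3\varepsilon(\varphi)D^n.
\end{equation}
For the flows~\eqref{eq:shell} we have $V_\varphi(x)\leq4|x|/15$, and thus $\varepsilon(\varphi)=1$. Define the punctured sublevel set
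\[
W_\varphi:=\{x\in\R^n:|x|\geq\varepsilon(\varphi),\ V_\varphi(x)\leq1\}.
\]
Let $T(\varphi,x)$ be the first $t\geq0$ with $V_\varphi(\varphi^t(x))\leq1$. By Lemma~\ref{lem:V}, $V_\varphi(\varphi^t(x))$ is greater than $1$ for $t<T$ and less than $1$ for $t>T$. Hence $T$ is continuous. By~\eqref{eq:eps}, the map $x\mapsto\varphi^{T(\varphi,x)}(x)$ retracts $\{|x|\geq\varepsilon(\varphi)\}$ onto $W_\varphi$. Note that only forward time is used.

For any family $\varphi_p$, $p\in I^m$, in $\cS_n$, the compact set $W:=\{(p,x):x\in W_{\varphi_p}\}$ is therefore a fibrewise retract of a trivial bundle with fibre $\Sp^d\times[1,\infty)$. So $W\to I^m$ is a Hurewicz fibration, and $W$ and its fibres are ANRs.

(ii) A \textit{marking} of $\varphi$ is a homeomorphism $\Theta:A\times Q\to W_\varphi\times Q$ with $\Theta(\theta,q)=(\varepsilon(\varphi)\theta,q)$ for all $(\theta,q)\in\Sp^d\times Q$. Let
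\[
\mathcal E\subset\cS_n\times C^0(A\times Q;\R^n\times Q)
\]
be the space of marked semiflows. We claim that $\mathcal E\to\cS_n$ is a Serre fibration. (We do not need it to be onto.)

Let $\varphi_p$, $p\in I^m$, be a family, and suppose that $\varphi_{p_0}$ has a marking. By Step (i) and Theorem~\ref{thm:bundle}(ii), there is a fibre-preserving homeomorphism $\Theta:I^m\times A\times Q\to W\times Q$, which we may take to equal that marking over $p_0$. Consider the inclusion $\iota:I^m\times\Sp^d\times Q\to I^m\times A\times Q$ and the embedding
\[
\iota'(p,\theta,q):=\Theta^{-1}(p,\varepsilon(\varphi_p)\theta,q).
\]
They agree over $p_0$, so they are fibrewise homotopic, because $I^m$ is contractible. Both are sliced $Z$-embeddings. For $\iota'$, push $W$ slightly along the collar $\varepsilon(\varphi_p)\leq|x|\leq2\varepsilon(\varphi_p)$, which lies in $W$ by~\eqref{eq:eps}. Theorem~\ref{thm:bundle}(iii) gives a fibre-preserving homeomorphism $h$ with $h\iota=\iota'$. Then $\Theta h$ is a continuous choice of markings over $I^m$.

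Two such choices differ by right multiplication with a family in $C_Q$. As in Step (i) of Theorem~\ref{thm:flows}, the markings can therefore be prescribed on a face. This proves the claim.

For a continuous function $\rho:\Sp^d\to(1,\infty)$, write
\[
A_\rho:=\{r\theta:\theta\in\Sp^d,\ 1\leq r\leq\rho(\theta)\},
\]
and let $R_\rho:A\to A_\rho$ be the homeomorphism that is affine and increasing on each ray. The set $W_\eta$ is a round shell, so $\eta$ has a marking of the form $R_\rho\times\id_Q$. It identifies the fibre of $\mathcal E$ over $\eta$ with $C_Q$. For $k:=n+1+j$, let $\partial:\pi_k\cS_n\to\pi_{k-1}C_Q$ be the connecting homomorphism. Since $k-1=d+1+j$, we can define $\tau:=\beta\circ\partial$, with $\beta$ from Lemma~\ref{lem:sphere}.

(iii) Let $c^p$, $p\in\Sp^{k-1}$, be a based family in $C(\Sp^d)$. We lift the loops $\Lambda(c^p)$ to $\mathcal E$, starting at $\lambda=\infty$. Write $V_{p,\lambda}$ and $W_{p,\lambda}$ for the objects attached to $\varphi_{c^p,\lambda}$, and recall that $\varepsilon=1$ for these flows.

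For $\lambda\in[1,\infty]$, the map $c^p_\lambda$ fixes $D^n$ pointwise, and $V_{p,\lambda}\circ c^p_\lambda$ increases strictly along rays. Hence
\[
W_{p,\lambda}=c^p_\lambda(A_{\rho'_{p,\lambda}})
\]
for a continuous family of functions $\rho'_{p,\lambda}>1$. For $\lambda\in[0,1]$, the flow is radial outside $2D^n$, and $V_{p,\lambda}<1$ on $3D^n$. Hence
\[
W_{p,\lambda}=A_{\rho_{p,\lambda}}
\]
for a continuous family of functions $\rho_{p,\lambda}>3$. At $\lambda=1$ both descriptions apply. Since $c^p=c^p_0$ outside $2D^n$, we have $\rho'_{p,1}=\rho_{p,1}\circ c_0^p$. Put
\[
b^p:=R_{\rho_{p,1}}^{-1}\circ c^p\circ R_{\rho_{p,1}\circ c^p_0}\in C(\Sp^d).
\]
The markings
\[
(c^p_\lambda\circ R_{\rho'_{p,\lambda}})\times\id_Q\quad(\lambda\geq1),\qquad(R_{\rho_{p,\lambda}}\circ b^p)\times\id_Q\quad(\lambda\leq1)
\]
agree at $\lambda=1$, and so they form a lift. It equals the base point when $\lambda=\infty$ or $c^p=\id$. At $\lambda=0$ it corresponds to $b^p\times\id_Q\in C_Q$.

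In the formula for $b^p$, replace $\rho_{p,1}$ by $(1-s)\rho_{p,1}+2s$, with $s\in I$. These functions are at least $2$, so we obtain a based homotopy in $C(\Sp^d)$ from $b^p$ to $c^p$. Thus $\partial[\Lambda c]=\pm[c\times\id_Q]$, where the sign depends only on conventions. By Lemma~\ref{lem:sphere}, $\tau[\Lambda c]=\pm\sigma^\infty\alpha[c]$, as claimed. Surjectivity follows from Theorem~\ref{thm:stable}(i).
\end{proof}

\begin{corollary}[No continuous choice]\label{cor:main}
\leavevmode
\begin{enumerate}[(i)]
\item For $n\geq10$ there is a family of flows $\varphi_p$ on $\R^n$, $p\in\Sp^{n+2}$, that is not null-homotopic in $\cS_n$, although every $\varphi_p$ is conjugate to $\eta$ and satisfies $|\varphi_p^t(x)|\leq4e^{-t}|x|$. Neither is it homotopic in $\cS_n$ to the semiflows of a family in $\cV_n$.
\item For $i\geq1$ and $n\geq12i+2$, the image of $\pi_{n+4i}\cL_n\to\pi_{n+4i}\cS_n$ contains an element of infinite order.
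\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:semi} and~\ref{thm:stable} with $j=1$ and with $j=4i-1$. By Theorem~\ref{thm:flows}, the resulting classes are represented by flows of the form~\eqref{eq:shell}. Families that come from $\cV_n$ are null-homotopic by Theorem~\ref{thm:fields}.
\end{proof}

By Theorem~\ref{thm:flows}, the number $n+2$ is optimal for linearizable flows. One could suspect that the failure is due only to the lack of a continuous choice of coordinates. The next result rules this out.

\begin{corollary}[If, but not while]\label{cor:odd}
For every sufficiently large odd $n$ there is a family $g_p\in G$, $p\in\Sp^{n+4}$, such that the family of flows $g_p\eta g_p^{-1}$ is not null-homotopic in $\cS_n$.
\end{corollary}
\begin{proof}
The fibration in the proof of Theorem~\ref{thm:flows} gives an exact sequence
\[
\pi_{n+4}G\to\pi_{n+4}\cL_n\to\pi_{d+4}\Homeo(\Sp^d)\to\pi_{d+4}G.
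\]
It suffices to show that the last map is rationally injective. Then a nonzero multiple of the class from Corollary~\ref{cor:main}(ii), with $i=1$, lifts to $G$.

Comparing the actions on $\Sp^d$, and using Morlet's theorem~\cite[Essay~V]{KS}, we get
\[
\pi_{d+4}\big(\Homeo(\Sp^d),O(n)\big)\cong\pi_{d+4}\big(\Top(d),O(d)\big)\cong\pi_3\Diff(D^d\operatorname{rel}\partial).
\]
For large even $d$, this group vanishes rationally~\cite{FH}. So $\pi_{d+4}O(n)\to\pi_{d+4}\Homeo(\Sp^d)$ is rationally onto. Its composite with the map to $\pi_{d+4}G$ is rationally injective. Indeed, $O(n)\to O$ is rationally injective on homotopy groups for odd $n$, and $\Top/O$ has finite homotopy groups~\cite[Essay~V]{KS}. The claim follows.
\end{proof}

\section{Conclusion and future work}
The homotopy of~\cite{Jon} can be chosen continuously in the vector field, in every dimension. For $n\geq10$ it cannot be chosen continuously in the flow, not even among uniformly exponentially stable flows that are conjugate to $\dot x=-x$.

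We have not decided whether $\cS_n$ is path-connected, which is Open problem~3 of~\cite{Jon}. Corollary~\ref{cor:main} does show that, for $n\geq10$, no construction that is continuous in the semiflow can prove this. We close with three further questions.

\medskip
\noindent Open problem 1: \textit{decide for which $n\leq9$ the space $\cS_n$ is weakly contractible.} For $6\leq n\leq9$, Theorem~\ref{thm:semi} gives a negative answer as soon as $\sigma^\infty\neq0$ in some degree.

\medskip
\noindent Open problem 2: \textit{decide whether $\cL_n\to\cS_n$ is injective on all homotopy groups for $n\geq6$.} Theorem~\ref{thm:semi} only places its kernel inside that of $\sigma^\infty$.

\medskip
\noindent Open problem 3: \textit{write down a family as in Corollary~\ref{cor:main}(i).} The flows~\eqref{eq:shell} are explicit in terms of $c$, but our concordances come from an existence theorem.

\end{document}
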